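# A Half-Step Threshold between Heavy Ball and Nesterov on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How far ahead must a momentum method evaluate its gradient before a predetermined schedule can give it Nesterov's rate? Heavy Ball looks ahead by none of the momentum step, and Nesterov's method by all of it. We show that the threshold is one half.

Fix $\theta<1/2$. Consider any horizon $T\ge2$ and any deterministic predetermined schedule with nonnegative step sizes, momenta in $[0,1]$, and look-ahead fractions in $[0,\theta]$. Its worst-case last-iterate error on convex $1$-smooth objectives of arbitrary dimension, starting at rest within distance one of a minimizer, is at least
$$T^{-s}\exp\big(-C_\theta\sqrt{\log T}\big),\qquad s=\log_2(1+\sqrt2).$$
Gradient descent already attains the exponent $s$. At $\theta=1/2$, an explicit schedule has error at most $9/(2T^2)$. The optimal exponent therefore jumps from $s$ to $2$ at half a step.

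## 1 Introduction

The methods of Polyak (1964) and Nesterov (1983) differ in where they evaluate the gradient. Ma and Zhang (2026) showed that predetermined tuning cannot compensate for this difference. With nonnegative step sizes and momenta in $[0,1)$, Heavy Ball has worst-case error $\Omega(T^{-1.618\ldots}/\log T)$. The best upper bound they record has the Silver exponent $s=1.2715\ldots$.

We ask how far this obstruction extends, both in its exponent and along the segment joining the two methods. We let the method evaluate its gradient after a fraction of the momentum step. This fraction, the step size and the momentum may all vary with the iteration and the horizon.

We determine the optimal exponent for every cap $\theta\in[0,1]$ on the fraction. For deterministic predetermined schedules with nonnegative step sizes and momenta in $[0,1]$, it is $s$ when $\theta<1/2$ and $2$ when $\theta\ge1/2$. Thus a $49\%$ look-ahead gives no polynomial advantage over tuned gradient descent. The case $\theta=0$ closes the exponent gap left by Ma and Zhang.

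The main new construction is a convex obstacle that returns the iterates faster than they arrived. Averaged over its placement in time, its gain is proportional to $1/2-\theta$, even for irregular step sizes.

### 1.1 Related work

**Momentum and look-ahead.** Lessard et al. (2016) and Goujaud et al. (2025) give obstructions for constant-parameter Heavy Ball. The closest result on look-ahead is that of Pasechnyuk-Vilensky and Takáč (2026). They identify the threshold $1/2$ for *constant* parameters on strongly convex objectives, so the location of the threshold is theirs. Their spectral argument relies on stationarity. We show that time-varying schedules cannot move the threshold on the smooth convex class, and we find the exponent below it.

Our upper bound is a standard Lyapunov argument, included to show sharpness. It is close in spirit to the optimized gradient method (Kim and Fessler, 2016). The lower bound needs determinism, since randomized Heavy-Ball schedules attain $O(T^{-3/2})$ in expectation (He and Zhang, 2026).

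**Predetermined gradient descent.** Altschuler and Parrilo (2025) attain $O(T^{-s})$. Ye and Liu (2026) prove the lower bound $T^{-s-o(1)}$, and Jeong and Hong (2026) remove the subpolynomial loss. These lower bounds concern zero momentum.

**Checkpoint chains.** We use the chain architecture and extremal selection argument of Jung et al. (2026), in the weighted form of Ma and Zhang. From the latter we also take terminal weights, a memory budget over blocks, and the idea of charging the drift of a window sum to a bounded amplification. To our knowledge, the idea of turning the gradient inside a planar link is due to Ye and Liu. Our link is constructed separately because it must tolerate momentum and look-ahead.

## 2 Main result

### 2.1 Setting and worst-case error

Let $T\ge2$ and $\theta\in[0,1]$. A *$\theta$-schedule* consists of numbers $\eta_t\ge0$, $\beta_t\in[0,1]$ and $\theta_t\in[0,\theta]$ for $0\le t<T$, all fixed before the objective is chosen. Starting from $x_{-1}=x_0$, run
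$$y_t=x_t+\theta_t\beta_t(x_t-x_{t-1}),\qquad x_{t+1}=x_t+\beta_t(x_t-x_{t-1})-\eta_t\nabla f(y_t).\tag{2.1}$$
Heavy Ball has $\theta_t=0$ and Nesterov's method has $\theta_t=1$.

Let $R_T$ be the supremum of $f(x_T)-f(x^\star)$ over all dimensions, all convex $1$-smooth $f$ with a minimizer $x^\star$, and all $x_0$ with $\|x_0-x^\star\|\le1$. Constants $c,C$ may depend on $\theta$, but never on $T$ or the schedule.

### 2.2 Main theorems

**Theorem 2.1 (Below half a step).** *For each $\theta\in[0,1/2)$ there are $c_\theta,C_\theta>0$ such that every $\theta$-schedule with $T\ge2$ satisfies*
$$R_T\ge T^{-s}\exp\big(-C_\theta\sqrt{\log T}\big).$$
*If also $\eta_t\le\bar\eta$ for all $t$, where $\bar\eta\ge1$, then $R_T\ge c_\theta/(\bar\eta\,T\log^3T)$.*

**Theorem 2.2 (From half a step on).** *For each $\theta\in[1/2,1]$ and $T\ge2$, some schedule with $\theta_t\equiv\theta$, $\beta_t\in[0,1)$ and $0\le\eta_t\le C_\theta$ has $R_T\le C_\theta/T^2$. For $\theta=1/2$, one can take $\eta_t\le4/3$ and obtain $R_T\le9/(2T^2)$.*

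Combine these with the Silver upper bound and the $\Omega(T^{-2})$ lower bound for linear-span methods (Nesterov, 2004, Theorem 2.1.7). The result is
$$\inf_{\theta\text{-schedules}}R_T=\begin{cases}T^{-s+o(1)},&0\le\theta<1/2,\\ \Theta(T^{-2}),&1/2\le\theta\le1.\end{cases}$$

### 2.3 Proof roadmap

Sections 3 and 4 handle long steps. They bound $R_T$ below in terms of a single weighted sum $\mathcal M$ of truncated step sizes. Section 5 controls the truncated steps locally, and this is where $\theta<1/2$ enters. Section 6 deduces $\mathcal M=O(T\log^3T)$ and proves Theorem 2.1. Section 7 proves Theorem 2.2.

## 3 Static chains with nearly lossless links

### 3.1 A clock for the momentum

The error depends continuously on the schedule, uniformly over admissible instances. For the lower bound we may therefore assume that all $\beta_t>0$. Put
$$P_t=\prod_{u=1}^t\beta_u,\qquad \tau_t=\sum_{u<t}P_u,\qquad q_t=\tau_t+\theta_tP_t,\qquad w_t=\eta_t/P_t.$$
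With $g_t=\nabla f(y_t)$ and $v_0=0$, iteration (2.1) becomes
$$v_{t+1}=v_t-w_tg_t,\qquad x_{t+1}=x_t+P_tv_{t+1},\qquad y_t=x_t+(q_t-\tau_t)v_t.\tag{3.1}$$
This describes a frictionless particle that receives impulses at the clock times $\tau_t$. Consequently,
$$y_t=x_0-\sum_{u<t}w_u(q_t-\tau_u)g_u,\qquad y_{t+1}-y_t=(q_{t+1}-q_t)v_{t+1}-\theta_t\eta_tg_t.\tag{3.2}$$
We set $y_T=x_T$ and $q_T=\tau_T$. The memory multipliers and terminal weights are
$$m_t=\frac{\tau_T-\tau_t}{P_t},\qquad h_t=\eta_tm_t,\qquad H=\sum_th_t,$$
so $x_T=x_0-\sum_th_tg_t$. Multiplying the clock by a constant, and dividing $v$ and $w$ by it, leaves the iteration unchanged.

### 3.2 Envelopes and interpolation

For convex $F$, the Moreau envelope $\operatorname{env}_\lambda F(y)=\min_z\{F(z)+\|y-z\|^2/(2\lambda)\}$ is convex and $1/\lambda$-smooth. Its gradient at $y$ is $g$ exactly when $g\in\partial F(y-\lambda g)$.

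Write $\operatorname{hub}_\gamma=\operatorname{env}_2(\gamma\xi_+)$. This function has derivative $\min\{\gamma,\xi_+/2\}$ and is at least $\gamma\xi-\gamma^2$.

We use the interpolation theorem of Taylor et al. (2017) in the following form. The points, gradients and values of a convex $1/\lambda$-smooth function satisfy
$$f_j\ge f_i+\langle g_i,y_j-y_i\rangle+\tfrac\lambda2\|g_i-g_j\|^2.\tag{3.3}$$
Conversely, data with bounded $g_i$ that satisfy (3.3) are interpolated by $\operatorname{env}_\lambda F$, where
$$F(z)=\sup_i\big\{f_i+\langle g_i,z-y_i\rangle+\tfrac\lambda2\|g_i\|^2\big\}.\tag{3.4}$$
Indeed, (3.3) says that the $j$th affine function is maximal at $y_j-\lambda g_j$.

### 3.3 From one link to a path certificate

Call a coordinate an *$(M,m)$-source after update $t'$* if its free motion $\ell(\tau)$ from the state $(x_{t'+1},v_{t'+1})$ is nondecreasing and satisfies
$$\ell(\tau_{t'+1})\ge M/m>0,\qquad \ell(\tau_T)\ge M.$$
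A coordinate that starts at $1$ is a $(1,1)$-source after update $-1$.

**Lemma 3.1 (Link).** *For $0<\varepsilon\le1/20$ there is $K\in[1/\varepsilon,e^{C/\varepsilon}]$ with the following property. In the plane $(\xi,\zeta)$, let $\xi$ be an $(M,m)$-source after update $t'$, and let $\zeta$ be zero and at rest. Let $t>t'$ have $\eta_t\ge1/\varepsilon$, and put $S=\sum_{t'<u<t}h_u$. Then there are a convex $1/2$-smooth $\phi$ and a level $\bar\zeta\ge0$ such that:*

1. *$\nabla\phi(\xi,0)=0$ for $\xi\le0$. Also $\partial_\zeta\phi\le0$ everywhere, with equality when $\zeta\ge\bar\zeta$.*
2. *In the run on $\phi$, the queries $t'<u\le t$ have $\xi\ge0$ and $\zeta\le\bar\zeta$.*
3. *After update $t$, the coordinate $\zeta-\bar\zeta$ is an $(M',m_t)$-source, where $M'=(1-4\varepsilon)h_tM/(Km+S)$.*

The proof is in Appendix A.

**Proposition 3.2 (Path certificate).** *Let $t_1<\dots<t_k$, with $k\ge0$, satisfy $\eta_{t_j}\ge1/\varepsilon$. Put $t_0=-1$, $m_{-1}=1$, $t_{k+1}=T$ and $S_j=\sum_{t_j<u<t_{j+1}}h_u$. Then*
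$$R_T\ge\frac1{4(1+S_k)}\prod_{j=1}^k\left(\frac{(1-4\varepsilon)h_{t_j}}{Km_{t_{j-1}}+S_{j-1}}\right)^2.\tag{3.5}$$

*Proof.* Apply Lemma 3.1 repeatedly, starting from $x_0=e_1$ and $\bar\zeta_0=0$. Define
$$f(x)=\sum_{j=1}^k\phi_j\big(x^{(j)}-\bar\zeta_{j-1},x^{(j+1)}\big)+\operatorname{hub}_\gamma\big(x^{(k+1)}-\bar\zeta_k\big).$$
Each coordinate occurs in at most two terms, so $f$ is $1$-smooth. The origin minimizes every term.

We argue by induction on time, using properties 1 and 2. At queries $t_{j-1}<u\le t_j$, all terms after link $j$ have zero gradient, and link $j-1$ exerts no force on coordinate $j$. Hence coordinates $j$ and $j+1$ follow the run in Lemma 3.1.

After $t_k$, the last link can only push the last coordinate forward. If $M$ is the final source strength, the argument of the Huber term at $x_T$ is therefore at least $M-\gamma S_k$. The error is at least $\gamma M-\gamma^2(1+S_k)$. Take $\gamma=M/(2+2S_k)$. ∎

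## 4 Checkpoint selection at the Silver exponent

Consider a list $\Lambda_0,a_1,\Lambda_1,\dots,a_L,\Lambda_L$ with $\Lambda_j>0$ and $a_j\ge0$. For $A\subseteq\{1,\dots,L\}$, deleting the entries $a_j$ with $j\in A$ cuts the list into pieces. Define
$$V_A=\prod_{\text{pieces}}(\text{sum of the piece})\ \prod_{j\in A}\frac1{(1-4\varepsilon)a_j}\in(0,\infty].$$

**Lemma 4.1 (Selection).** *With $p=s+8\varepsilon$, we have $\min_AV_A\le\big(\sum_j\Lambda_j^{1/p}\big)^p$.*

Appendix B gives the proof. Define the *truncated mass*
$$\mathcal M=\sum_tm_t\min\{\eta_t,1\}.$$

**Proposition 4.2.** *Every schedule satisfies $R_T\ge\frac1{16}[K(1+\mathcal M)]^{-p}$.*

*Proof.* Let $t_1<\dots<t_L$ be all updates with $\eta_t\ge1/\varepsilon$. In the notation of Proposition 3.2, put $a_j=h_{t_j}$ and $\Lambda_j=Km_{t_j}+S_j$. Then $\Lambda_j\ge1$ and $\sum_j\Lambda_j\le K(1+\mathcal M)$.

Add $\mathcal D=[K(1+\mathcal M)]^p$ to $\Lambda_L$. Lemma 4.1 gives a set $A$ with $V_A\le2^p\mathcal D\le4\mathcal D$. Let $Z+\mathcal D$ be the sum of its last piece. The original piece sums dominate the denominators in (3.5) for the path $A$. Therefore
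$$R_T\ge\frac{(Z+\mathcal D)^2}{4ZV_A^2}\ge\frac{\mathcal D}{V_A^2}\ge\frac1{16\mathcal D}.\qquad∎$$

## 5 Small error forces small local mass

In this section and Appendix C, assume $\theta<1/2$ and $R_T\le1$.

On $f(x)=\lambda x^2/2$ with $x_0=1$, the quantity $\lambda x_T^2$ is a polynomial in $\lambda$ of degree at most $2T+1$. It is bounded by $2$ on $[0,1]$, and its second derivative at zero is $-4H$. Applying Markov's polynomial inequality twice gives
$$H\le2(2T+1)^4.\tag{5.1}$$

### 5.1 Blocks and collisions

The sets $I_k=\{t:2^{-k-1}<P_t\le2^{-k}\}$ split the updates into consecutive *blocks*. Fix one block and rescale the clock so that $1/2<P_t\le1$ on it. Then
$$\eta_t\le w_t\le2\eta_t,\qquad q_{t+1}-q_t\ge\max\{1/4,\theta_tP_t\}.\tag{5.2}$$

Let $t_\circ$ be the first update at which the sum of $w_t$ within the block reaches $8$. Let $I^\circ$ be the part of the block after $t_\circ$, empty if there is no such update. The rest of the block contributes at most $9$ to $\sum\min\{\eta_t,1\}$.

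A *collision* on $[t_1,t_2]\subseteq I^\circ$ is a run of (3.1) on a convex $1/2$-smooth $\phi$, from any state at $t_1$, such that $\nabla\phi$ vanishes on both rays
$$y_{t_1}-\mathbb R_+v^-\quad\text{and}\quad y_{t_2}+\mathbb R_+v^+,\qquad\text{where }v^-=v_{t_1},\ v^+=v_{t_2}.$$
Its *gain* is $(\|v^+\|^2-\|v^-\|^2)/U^2$, where $U=\max_{t_1\le t\le t_2}\|v_t\|>0$.

**Lemma 5.1 (Gain budget).** *The positive gains of collisions on disjoint intervals of $I^\circ$ sum to at most $C\log T$.*

Appendix C.1 proves this by placing all the collisions in one objective.

### 5.2 The drift of a sliding window

For a length $n$, let $\Gamma(a)$ be the supremum of zero and the gains of all collisions within the clock interval $[a-n,a+2n]$.

**Lemma 5.2 (Window drift).** *There are constants $\kappa>0$ and $n_0,Q_0\ge1$ with the following property. For each $n\ge n_0$ there is a $C^1$ function $\omega:\mathbb R\to[0,n]$, supported in $[0,n]$ and at least $\kappa n/8$ on $[n/4,3n/4]$, such that $Q(a)=\sum_{t\in I^\circ}w_t\omega(\tau_t-a)$ satisfies*
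$$\frac{Q'(a)}{Q(a)}\le\frac{C\,\Gamma(a)}n-\frac c{n^2}\tag{5.3}$$
*whenever $Q(a)\ge Q_0$, $\Gamma(a)<1/2$, and $[a-n,a+2n]$ lies in the clock range of $I^\circ$.*

The proof is in Appendix C.3. It prescribes gradients that travel once around a triangle. A convex function realizes them once a discrete work sum is made to vanish. That sum samples each step at the fraction $\theta_t$, whereas the continuous work samples it at the midpoint. The mismatch gives the negative term in (5.3).

### 5.3 From drift to truncated mass

**Proposition 5.3.** *Every block $I$ satisfies $\sum_{t\in I}\min\{\eta_t,1\}\le C\log^3T$.*

*Proof.* Fix $n_0\le n\le CT$. Windows whose positions are at least $4n$ apart are disjoint. Lemma 5.1 therefore gives $\int\Gamma\le Cn\log T$. It also shows that $O(\log T)$ intervals of length $8n$ cover $\{\Gamma\ge1/2\}$.

Remove those intervals, together with strips of length $O(n)$ at the ends of $I^\circ$. This leaves $O(\log T)$ intervals. By (5.1), the function $\log\max\{Q,Q_0\}$ takes values in $[0,C\log T]$. Integrating its derivative over the remaining intervals and using (5.3) gives
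$$|\{a:Q(a)>Q_0\}|\le Cn^2\log^2T.$$

Call a clock interval of length $l=n/4$ *heavy* if its $w$-mass exceeds $2Q_0/(\kappa l)$. Such an interval forces $Q(a)>Q_0$ whenever it lies in $[a+n/4,a+3n/4]$. Hence at most $Cl\log^2T$ disjoint intervals of length $l$ are heavy.

Enclose $I^\circ$ in an interval of length $2^jn_0=O(T)$. Bisect heavy intervals repeatedly, stopping at length $n_0$. At each of the $O(\log T)$ levels, the non-heavy leaves have total mass $O(\log^2T)$. The heavy leaves have length $n_0$ and contain $O(\log^2T)$ updates altogether. Adding these contributions proves the claim. ∎

## 6 Global mass and the lower bound

*Proof of Theorem 2.1.* We may assume $R_T\le1$. For $t\in I_k$,
$$m_t=\sum_{u\ge t}P_u/P_t\le\sum_{j\ge k}2^{k+1-j}|I_j|.$$
Summing over the nonempty blocks gives $\sum_k\max_{t\in I_k}m_t\le4T$. Proposition 5.3 now yields
$$\mathcal M\le CT\log^3T.$$

Apply Proposition 4.2 with $\varepsilon=1/(30\sqrt{\log T})$. Both $K$ and $T^{8\varepsilon}$ are $\exp(O(\sqrt{\log T}))$, which proves the first bound.

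If $\eta_t\le\bar\eta$, then $H\le\bar\eta\mathcal M$. The empty path in (3.5) gives $R_T\ge1/(4+4H)$, which proves the second bound. ∎

## 7 Acceleration from half a step on

*Proof of Theorem 2.2.* Set $B_0=d_0=0$. For $t\ge1$ define
$$A_t=t(t+1),\qquad B_t=\frac{(t+2)A_t}{t+2-2\theta},\qquad b_t=B_t-B_{t-1},\qquad d_t=(B_t-A_t)b_t.$$
Here $b_t>0$, $b_t=2t+O(1)$ and $d_t=4\theta t^2+O(t)$. Since $\theta\ge1/2$, some $c>0$ satisfies
$$cd_t\le\tfrac23B_t,\qquad c(b_t^2-d_t-d_{t-1})\le b_t\qquad(t\ge1).\tag{7.1}$$
For $\theta=1/2$ we have $B_t=t(t+2)$, $b_t=2t+1$, $d_t=t(2t+1)$ and $b_t^2-d_t-d_{t-1}=6t$. So $c=1/3$ works.

Take $\eta_0=\beta_0=0$, and for $t\ge1$ take
$$\beta_t=\frac{t-1}{t+2},\qquad\eta_t=\frac{2cb_t}{t+2}.$$
With $z_t=x_t+\frac{t-1}2(x_t-x_{t-1})$, substitution gives
$$z_{t+1}=z_t-cb_tg_t,\quad B_t(y_t-z_t)=A_t(x_t-z_t),\quad A_{t+1}(x_{t+1}-z_{t+1})=A_t(x_t-z_{t+1}).$$
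Hence $B_ty_t-B_{t-1}y_{t-1}=b_tz_t-cd_{t-1}g_{t-1}$.

Put $f_t=f(y_t)-f(x^\star)$ and
$$\mathcal E_t=B_tf_t-\tfrac c2d_t\|g_t\|^2+\tfrac1{2c}\|z_{t+1}-x^\star\|^2.$$
Use (3.3) with base point $y_t$ twice: against $y_{t-1}$ with weight $B_{t-1}$, and against $x^\star$ with weight $b_t$. This gives
$$2(\mathcal E_t-\mathcal E_{t-1})\le-(B_{t-1}-cd_{t-1})\|g_t-g_{t-1}\|^2-\big[b_t-c(b_t^2-d_t-d_{t-1})\big]\|g_t\|^2.$$
The right side is nonpositive by (7.1). Since $\|g_t\|^2\le2f_t$, we obtain $(B_t-cd_t)f_t\le1/(2c)$. Thus $f_t=O(t^{-2})$, and $f_t\le9/(2t(t+5))$ when $\theta=1/2$.

Finally, give the last update step size zero and momentum $\theta\beta_{T-1}$. Its output is the point $y_{T-1}$ analyzed above, and $(T-1)(T+4)\ge T^2$. ∎

## 8 Conclusion

For deterministic predetermined schedules with nonnegative step sizes and momenta in $[0,1]$, the lower bound of Ma and Zhang improves to the Silver exponent. It holds under every look-ahead cap below one half and fails at one half. We have not removed the subpolynomial factor or determined how $C_\theta$ grows as $\theta\uparrow1/2$. Negative momenta are not covered.

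## Appendix A. Verification of the link

**1. A turning gradient.** For $0\le\psi\le\psi_1=\pi/2-\varepsilon$, put
$$\bar g(\psi)=(a(\psi),-b(\psi))=e^{-\varepsilon\psi}(\cos\psi,-\sin\psi),\qquad\mu(\psi)=K_0e^{(2\varepsilon-4/\varepsilon)\psi}.$$
The function $a$ decreases to $a_1\in[\varepsilon/2,\varepsilon]$, and $b$ increases to at least $1-2\varepsilon$. Define
$$\xi_1=\frac{2+2\int_0^{\psi_1}\mu}{a_1},\qquad\xi(\psi)=\xi_1+\int_\psi^{\psi_1}a\mu,\qquad\xi_0=\xi(0),\qquad K=\frac{4\xi_0}{a_1^2}.$$

Call a Lipschitz curve $Y(\psi)=(\xi(\psi),\zeta(\psi))$ *admissible* if $\zeta(0)=0$ and $0\le\zeta'\le b\mu$. The upper bound says that its slope has magnitude at most $\tan\psi$. Given such a curve, assign the following data:

- At $Y(\psi)$: gradient $\bar g(\psi)$ and value $f(\psi)=1-\int_\psi^{\psi_1}\langle\bar g,Y'\rangle$.
- At $(\xi_0+r,0)$ for $r\ge0$: gradient $(1,0)$ and value $f(0)+r$.
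- At $(-r,0)$ for $r\ge0$: gradient and value zero.

We claim that these data satisfy (3.3) with $\lambda=2$, for a suitable $K_0=e^{C/\varepsilon}$.

Write $Y'=-\mu\bar g-(b\mu-\zeta')e_2$. Since $b$ is increasing, the second term contributes nonnegatively to the oriented integral below. Thus
$$\int_\psi^{\psi+\Delta}\langle\bar g(r)-\bar g(\psi),Y'(r)\rangle\,dr\ge K_0e^{-4\psi/\varepsilon}\int_0^\Delta e^{-4u/\varepsilon}(e^{\varepsilon u}\cos u-1)\,du.$$
For $\Delta\le0$, the last integral is at least $\varepsilon\Delta^2/4$. For $\Delta\ge0$, it is at least $\int_0^\Delta e^{-4u/\varepsilon}(\varepsilon u-u^2)\,du$. This is at least $e^{-4}\varepsilon\Delta^2/6$ for $\Delta\le\varepsilon$, and afterwards it decreases to $\varepsilon^3/32$. In every case the integral is at least $c\varepsilon^3\Delta^2$. Since $\|\bar g(\psi+\Delta)-\bar g(\psi)\|^2\le2\Delta^2$, the claim holds for pairs on the curve.

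The positive ray shares the tangent plane of $Y(0)$, and $a\le1$, so its inequalities follow. Those for the negative ray follow from $1\le f(\psi)\le1+\int\mu$ and $\langle\bar g,Y\rangle\ge a_1\xi_1-\int\mu$.

**2. The incoming motion.** Let $\ell$ be the free motion of the source. Put
$$d=\ell(\tau_{t'+1}),\qquad D=\ell(q_t)\ge d,\qquad G_u=\sum_{t'<i<u}w_i(q_u-\tau_i),\qquad G=G_t.$$
Each ratio $(q-\tau_i)/\ell(q)$ increases with $q$. Therefore
$$G_u/\ell(q_u)\le G/D\le S/M\qquad(t'<u\le t).\tag{A.1}$$

**3. The case $a_1G\ge D\xi_0/d$.** Regard $\bar g$ as a function of $\xi$, extended by constants outside $[\xi_1,\xi_0]$. For $0<\gamma\le d/\xi_0$, divide the initial state by $\gamma$ and run (3.1) with this vector field.

The first coordinate of query $t$ is continuous in $\gamma$ and lies in $[D/\gamma-G,\ D/\gamma-a_1G]$. It therefore equals $\xi_1$ for some $\gamma$. By (A.1), this $\gamma$ satisfies
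$$\gamma\ge D/(G+\xi_1)\ge M/(S+Km).$$

The run starts at $\xi\ge\xi_0$, and its first velocity component never increases. So at the first query with $\xi<\xi_0$, we have $\zeta=0$ and the velocity is a negative multiple of $e_1$. By (3.2), each later query increment is a nonnegative combination of $-e_1$ and the negative gradients used so far. Inductively, $\xi$ decreases, the angle $\psi$ increases, and the slope of each increment has magnitude at most the tangent of the current angle.

The queries through $t$ thus lie on the positive ray or on one admissible curve. Let $F$ be given by (3.4) for that curve, rescaled to $\gamma^2F(\cdot/\gamma)$.

**4. The case $a_1G<D\xi_0/d$.** Take $\gamma=d/K\ge M/(Km)$ and $F(z)=\gamma\langle\bar g(\psi_1),z\rangle_+$. By (A.1), $\gamma G_u\le a_1\ell(q_u)/4$. In the run on $\operatorname{env}_2F$, all queries through $t$ therefore have $\xi\ge0$. Moreover, $\langle\bar g(\psi_1),y_t\rangle\ge3a_1D/4\ge2\gamma$.

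**5. Switching the link off.** In both cases $F$ is nonincreasing in $\zeta$, and the run on $\operatorname{env}_2F$ has $g_t=\gamma\bar g(\psi_1)$. Put $\bar\zeta=\zeta(y_t)+2\gamma$ and
$$\phi=\operatorname{env}_2\max\{F(\xi,\zeta),F(\xi,\bar\zeta)\}.$$
The points $y_u-2g_u$ for $u\le t$, and the negative ray, lie in $\{\zeta\le\bar\zeta\}$. Their subgradients remain valid, so the run is unchanged.

If $\partial_\zeta\phi<0$ at a point with $\zeta\ge\bar\zeta$, its proximal point would have $\zeta>\bar\zeta$. This is impossible because the maximum does not depend on $\zeta$ there. Properties 1 and 2 follow.

Finally, $\zeta(x_{t+1})-\bar\zeta\ge(1-2\varepsilon)\eta_t\gamma-2\gamma\ge(1-4\varepsilon)\eta_t\gamma$. The new $\zeta$-velocity is at least $(1-2\varepsilon)w_t\gamma$, and the remaining clock time is $(m_t-1)P_t$. This gives property 3. ∎

## Appendix B. The selection inequality

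**1. A scalar bound.** We first show that
$$(1+u^s)(1+(1-u)^s)\le2\qquad(0\le u\le1/2).\tag{B.1}$$
With $r=1/s$ and $z=u^s\le z_*=\sqrt2-1$, this says $\Phi(z):=z^r+\big(\frac{1-z}{1+z}\big)^r\ge1$. We have $\Phi(0)=\Phi(z_*)=1$. The derivative $\Phi'$ has the sign of
$$\Psi(z)=(1-r)\log\tfrac{1-z}z+(1+r)\log(1+z)-\log2.$$
In turn, $\Psi'$ has the sign of the concave quadratic $(1+r)z(1-z)-(1-r)(1+z)$. This is negative at $0$ and, since $r>3/4$, positive at $z_*$. As $\Psi(0+)=\infty$ and $\Psi(z_*)=0$, the function $\Phi$ first rises and then falls. This proves (B.1).

Put $\varrho=1-4\varepsilon$. Since $u^{8\varepsilon}\le2^{-8\varepsilon}\le\varrho$, (B.1) gives $x+y+xy/\varrho\le1$ for $x=u^p$ and $y=(1-u)^p$. By homogeneity, positive $x,y,V$ satisfy
$$V^2=(x+y)V+xy/\varrho\quad\Longrightarrow\quad V^{1/p}\le x^{1/p}+y^{1/p}.\tag{B.2}$$

**2. An extremal list.** The rest is the argument of Jung et al. and of Ma and Zhang, with a different constant. We induct on $L$, and the case $L=0$ is immediate.

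Let $V=\min_AV_A$. The minimum over sets containing $j$ is $V_{\rm left}V_{\rm right}/(\varrho a_j)$. By induction, $V\to0$ as $\max_ja_j\to\infty$. So for fixed $\Lambda$, the positive continuous function $V$ has a maximizer $a$. If some $a_j=0$, merge its neighbors and apply induction. Otherwise, call $A$ *tight* when $V_A=V$.

Adding $j$ to a set multiplies its cost by $xy/(\varrho a_j(x+a_j+y))$, where $x,y$ are the two new piece sums. This factor is strictly increasing in $x$ and $y$. Hence $V_{A\cup B}V_{A\cap B}\le V_AV_B$, strictly when $A,B$ are nonempty and disjoint. It follows that nonempty tight sets have nonempty tight intersections.

Some nonempty set is tight, since otherwise increasing $a_1$ would raise $V$. Let $A_0$ be the least such set. The empty set is also tight, since otherwise decreasing a weight in $A_0$ would raise $V$. If $A_0$ had two elements, we could perturb their weights to increase the sum and decrease the product. That would raise every tight cost.

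Thus $A_0=\{j\}$ and $V=x+y+a_j=xy/(\varrho a_j)$. Optimality of $\{j\}$ forces $x=V_{\rm left}$ and $y=V_{\rm right}$. Now (B.2) completes the induction. ∎

## Appendix C. The collision estimates

### C.1 Proof of Lemma 5.1

**1. Launch.** Run from $x_0=1$ on $\operatorname{hub}_\gamma$, where
$$1/\gamma=2+\sum_{u<t_\circ}w_u(q_{t_\circ}-\tau_u)\le2+H.$$
All queries through $t_\circ$ have gradient $\gamma$, and $y_{t_\circ}=2\gamma$. Hence $v_{t_\circ+1}\le-8\gamma$ and $y_{t_\circ+1}\le0$. The particle is now in free flight, with speed at least $8/(2+H)$.

**2. Concatenate.** In a collision, (3.2) and (5.2) give $\|y_{t+1}-y_t\|\le3U(q_{t+1}-q_t)$. Append a force-free coordinate with velocity $2U$. Then every query increment has nonnegative inner product with $v^-$ and $v^+$, and $\langle v^-,v^+\rangle\ge0$. A collision of gain $\Gamma_j>0$ now multiplies the squared speed by at least $1+\Gamma_j/5$.

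Scale and place each collision so that it starts from the current free flight. Use new dimensions for all its directions orthogonal to $v^-$. Extend its function $\phi_j$ by orthogonal projection, and normalize its minimum to zero. Treat the launch as piece $0$.

Let $e_j^\pm$ be the unit entry and exit directions. Vectors $z,z'$ belonging to pieces $j<k$ satisfy
$$\langle z,z'\rangle=\langle z,e_j^+\rangle\prod_{j<i<k}\langle e_i^-,e_i^+\rangle\,\langle e_k^-,z'\rangle.$$
So earlier queries project onto the incoming ray of each piece, and later queries project onto its outgoing ray. Each $\phi_j$ therefore has zero gradient at all queries outside its own interval. Every $\phi_j$ also vanishes at the origin, which lies on the launch path.

**3. Finish.** Let the last collision end at $t_2$ with speed $V$, and put $M=V(\tau_T-q_{t_2})\ge V/4$. Add $\operatorname{hub}_{\gamma'}$ of the displacement from $y_{t_2}$ along the exit direction, with $\gamma'=M/(2+2H)$. At a later query $u$, this displacement is at least
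$$\frac{q_u-q_{t_2}}{\tau_T-q_{t_2}}(M-\gamma'H)\ge0.$$
The particle thus stays on the outgoing ray, and its final value is at least $M^2/(4+4H)$.

At each query, at $x_T$ and at the origin, at most one term has nonzero gradient. Summing (3.3) with $\lambda=2$ over the terms therefore gives (3.3) with $\lambda=1$ at these points. So a convex $1$-smooth function produces the same run and the same error.

Since $R_T\le1$, we obtain $\prod_j(1+\Gamma_j/5)\le(2+H)^3$. Now use $\Gamma_j\le1$ and (5.1). ∎

### C.2 Concentrated mass gives a large gain

Write $w[a,b]$ for the sum of $w_t$ over $\tau_t\in[a,b]$.

**Lemma C.1.** *For each $\lambda\in(0,1]$ there are $\rho(\lambda)\in(0,1/100]$ and $C(\lambda)$ with the following property. Suppose that $[b-R-1,b+R+1]$ lies in the clock range of $I^\circ$, and that*
$$E:=w[b-\rho R,b]\ge\lambda\,w[b-R,b],\qquad ER\ge C(\lambda).$$
*Then that interval contains a collision of gain at least $1/2$.*

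*Proof.* Suppose first that $w_t\ge64$ for some $\tau_t\in[b-R,b]$. Run on $\operatorname{hub}_{1/8}$ with unit velocity and $y_{t-1}=0$. Then $y_t\in[1/4,3/2]$, $v_{t+1}\le-7$ and $y_{t+1}<0$, as required.

Otherwise $E\le64(2R+1)$, so $R$ is large when $C(\lambda)$ is large. Take $N=\lceil160/\lambda\rceil$, $\rho=N^{-N}$ and $R_j=RN^{-j}$. One of the $N$ intervals $[b-R_j,b-R_{j+1})$ with $0\le j<N$ has mass at most $E/(\lambda N)$. For $r=R_j$,
$$\sum_{\tau_u\in[b-r,b]}w_u(b+1-\tau_u)\le\frac{2rE}{\lambda N}+\frac E\lambda\le\frac{rE}{40}.$$

Run on $\operatorname{hub}_{4/E}$ with incoming motion $\tau-(b-r+1)$, starting at the last update before clock time $b-r$. For $\tau_t\in[b-r/2,b]$, we get $y_t\ge0.4r-1\ge8/E$. These queries all have gradient $4/E$, so the velocity falls from $1$ to at most $-3$. The particle returns to the negative half-line by clock time $b+2+r/3$. The gain is at least $8/9$. ∎

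### C.3 Proof of Lemma 5.2

Put $\kappa=\rho(1/11)/20$. Choose absolute constants $\sigma\ll\kappa^2$ and then $\alpha\ll\sigma$. Finally, choose $n_0$ and $Q_0$ large in terms of these and $\theta$. The constants in $O(\cdot)$ below are independent of all these choices.

**1. The profile.** Let $k=\alpha n$, $n'=n-k$, $A=(1,-\sigma)$ and $B=(1,\sigma)$. Let $\pi:\mathbb R\to\mathbb R^2$ be continuous, and constant except on three linear *ramps*:

- from $0$ to $A$ on $[0,k]$;
- from $A$ to $B$ on $[(n-k)/2,(n+k)/2]$;
- from $B$ to $0$ on $[n-k,n]$.

Put $\Pi(r)=\int_0^r\pi$, so that $\Pi(n)=(n',0)$. Define
$$\omega=\Pi_1+2\Pi_2-\|\Pi\|^2/n'.$$
With $\mu=\min\{\Pi_1,n'-\Pi_1\}$, we have $-\sigma\mu\le\Pi_2\le0$. Hence $\mu/4\le\omega\le\mu\le n\pi_1$. In particular, $\omega\ge\kappa n/8$ on $[\kappa n,(1-\kappa)n]$.

Set $r_t=\tau_t-a$, $g_t=\pi(r_t)$ and $(J,J_2)=\sum_tw_tg_t$. Then
$$Q\le nJ,\qquad Q'=-J-2J_2+\frac2{n'}\sum_tw_t\langle g_t,\Pi(r_t)\rangle.\tag{C.1}$$
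In particular, $kJ\ge\alpha Q_0$ is large. If $Q'\le-J/100$, then $Q'/Q\le-1/(100n)$ and (5.3) holds. Assume otherwise.

Let $\nu$ be the probability measure with mass $w_t\pi_1(r_t)/J$ at $r_t/n$, and let $\bar\nu$ be its mean. By (C.1), $Q'/J=2\bar\nu-1+O(\sigma)$. So $\bar\nu\ge0.49$.

**2. Regularity.** The hypothesis $\Gamma(a)<1/2$ implies
$$\nu([1-10\kappa,1])\le1/10,\qquad w_t\pi_1(r_t)\le\sigma J\quad\text{for all }t.\tag{C.2}$$
If the first bound fails, Lemma C.1 applies with $b=a+n$, $R=n/2$ and $\lambda=1/11$.

If the second fails, it applies with $b=\tau_t$, $R=r_t/2$ and $\lambda=\sigma/2$. Indeed, $\pi_1\ge\pi_1(r_t)/2$ on $[r_t/2,r_t]$ by concavity, and $w_tR\ge\sigma kJ/2$ because $\pi_1(r_t)\le r_t/k$.

From (C.2) and $\bar\nu\ge0.49$ we get $\nu((\kappa,1-10\kappa))\ge0.3$. Consequently,
$$Q\ge cnJ,\qquad\nu((\kappa,1])-\bar\nu\ge2\kappa,\qquad\nu((1-\kappa,1])-\bar\nu\le-0.39.\tag{C.3}$$

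**3. The trajectory.** Run (3.1) with the prescribed inputs $g_t$, from the last update with $\tau_t\le a$ to the first with $\tau_t\ge a+n$. Use the incoming velocity $v^-=(V,J)$. Put $\Delta_t=g_{t+1}-g_t$ and $z_t=y_t-2g_t$. Choose $V$ so that
$$\sum_t\langle\Delta_t,z_t\rangle=0.\tag{C.4}$$
This equation is affine in $V$ with coefficient $-n'+O(1)$, so it has a solution.

Let $X(\tau)$ interpolate the $x_t$ linearly. Its work is
$$\mathcal W:=\int\langle\pi(\tau-a),X'(\tau)\rangle\,d\tau=n'(V-J)+\sum_tw_t\langle g_t,\Pi(r_t)\rangle.\tag{C.5}$$
Since $v^+=(V-J,J-J_2)$, equations (C.1) and (C.5) give the exact identity
$$\|v^+\|^2-\|v^-\|^2=J\,(Q'-2\mathcal W/n')+J_2^2.\tag{C.6}$$

On $[\tau_t,\tau_{t+1}]$ we have $X(\tau)-z_t=(\tau-q_t)v_{t+1}+(2-\theta_t\eta_t)g_t$. Integrate $\mathcal W$ by parts and subtract (C.4). This gives
$$-\mathcal W=\sum_t\big(\tfrac12-\theta_t\big)P_t\langle\Delta_t,v_{t+1}\rangle+O\Big(\frac{U+1}k\Big),\tag{C.7}$$
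where $U=\max_t\|v_t\|\in[J,|V|+3J]$. The error has three sources:

- at most six steps containing a corner of $\pi$, each contributing $O(U/k)$;
- the sum $\sum_t\theta_t\eta_t\langle\Delta_t,g_t\rangle=O(J/k)$;
- the sum $2\sum_t\langle\Delta_t,g_t\rangle=-\sum_t\|\Delta_t\|^2=O(1/k)$.

In particular, $\mathcal W=O(|V|+J)$. Equation (C.5) then yields $U=O(J)$ and $V/J=1-\bar\nu+O(\sigma)$.

Call clock times *early* if $\tau\le a+\kappa n$, *late* if $\tau\ge a+(1-\kappa)n$, and *middle* otherwise. By (C.3), the right derivative of $X$ satisfies
$$X_1'\ge\tfrac32\kappa J\ \ \text{(early)},\qquad X_1'\le-J/3\ \ \text{(late)},\qquad|X_2'-J|\le\sigma J\ \ \text{(always)}.\tag{C.8}$$
By (3.2), (5.2) and (C.2), we have $z_{t+1}-z_t=(q_{t+1}-q_t)(v_{t+1}+O(\sigma J))$. Each phase contains one ramp. Within each phase, $z_t$ therefore increases in the direction of that ramp: $A$, $B-A$ or $-B$, respectively.

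**4. Convex realization.** Define the affine functions
$$\ell_t(z)=\sum_{u<t}\langle\Delta_u,z-z_u\rangle,$$
and let $F=\max_t\ell_t$. The slope of $\ell_t$ is $g_t$. The first and last of these functions are zero, the last by (C.4). Denote the two plateau functions by $\ell_A$ and $\ell_B$.

We claim that $F(z_t)=\ell_t(z_t)$. The monotonicity in Step 3 shows that $\ell_t(z_t)$ is maximal among the functions of its own phase. It remains to compare with the other two ramps.

Put $N=nJ$. We have $z_t=X(\tau_t)+O(\alpha N)$, and $z_t$ varies by $O(\alpha N)$ along each ramp. Summing over each of the three ramps gives
$$\begin{aligned}\ell_A(z)&=\langle A,z-X(a)\rangle+O(\alpha N),\\ \ell_B(z)&=\langle B,z-X(a+n)\rangle+O(\alpha N),\\ \ell_B(z)-\ell_A(z)&=\langle B-A,z-X(a+n/2)\rangle+O(\alpha N).\end{aligned}\tag{C.9}$$
For the same reason, there is an absolute $C_1$ with the following property. If the end values of a ramp at $z$ differ by more than $C_1\alpha N$, then $\ell_u(z)$ is monotone along that ramp. Otherwise all its values are within $2C_1\alpha N$ of each end value.

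*Early $t$.* By (C.8) and (C.9), $\ell_A(z_t)-\ell_B(z_t)\ge\sigma N/3$. So the second ramp is bounded by $\ell_A(z_t)$, and the third by $\max\{0,\ell_A(z_t)\}$. Both $0$ and $\ell_A$ belong to the early phase.

*Late $t$.* The same argument applies with $A$ and $B$ exchanged.

*Middle $t$.* Equation (C.9) implies $X_1(a+n)-X_1(a)=O(\sigma N)$. Since $X_1$ is concave, (C.8) shows that $\ell_A(z_t)$ and $\ell_B(z_t)$ are both at least $\kappa^2N-O(\sigma N)$. The outer ramps are therefore bounded by these two values, and both functions belong to the middle phase.

This proves the claim. Hence $\phi=\operatorname{env}_2F$ has $\nabla\phi(y_t)=g_t$. Both $A$ and $B$ have positive inner product with $v^-$ and negative inner product with $v^+$. So $F$ attains its minimum, zero, on the two required rays, and the run is a collision.

**5. The gain.** By (C.8), every term of the sum in (C.7) is nonnegative. The first ramp alone contributes at least $(1/2-\theta)\kappa J/2$. For large $n_0$ and $Q_0$, this gives $-\mathcal W\ge cJ$.

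Equation (C.6) and $U=O(J)$ now imply
$$Q'+cJ/n\le C\,\Gamma(a)J.$$
Divide by $Q$ and use $cnJ\le Q\le nJ$ to obtain (5.3). ∎
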